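# Almost every switched linear-quadratic problem is free of the curse of complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-plus methods represent the value function of a switched linear-quadratic problem as an infimum of quadratic functions, one for each switching sequence. With $M$ modes and horizon $T$ there are $M^T$ such functions, and all of them may be needed. This growth is known as the curse of complexity.

We prove that it occurs only on a null set of problems. For Lebesgue-almost every time-invariant problem, in any dimension and without discounting, only $T^{1+o(1)}$ switching sequences are optimal from some point of a given ball, whatever the convex quadratic final cost. Dynamic Programming with exact pruning then needs a number of operations polynomial in $T$. The exponent $1$ is attained on an open set of problems.

## 1 Introduction

We consider a discrete-time system with a state $x\in\mathbb R^n$, a continuous control $u\in\mathbb R^{n_u}$ and a mode $v\in\mathbb V=\{1,\dots,M\}$, where $n,n_u\ge1$ and $M\ge2$. The dynamics and costs are
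$$f^v(x,u)=A_vx+B_vu+b_v,\qquad c^v(x,u)=x^\top C_vx+2d_v^\top x+u^\top D_vu+e_v,$$
with $C_v$ and $D_v$ positive definite. The *data* $(A_v,B_v,C_v,D_v,b_v,d_v,e_v)_{v}$ range over an open subset of a Euclidean space, endowed with Lebesgue measure. Given $x_0$ and a convex quadratic final cost $\psi$, the problem is
$$\min_{(u_t,v_t)}\ \sum_{t=0}^{T-1}c^{v_t}(x_t,u_t)+\psi(x_T)\quad\text{s.t.}\quad x_{t+1}=f^{v_t}(x_t,u_t).\tag{1}$$

Let $\mathcal B^v(\phi)(x)=\min_u c^v(x,u)+\phi(f^v(x,u))$ be the Bellman operator of mode $v$. For a word $w=w_0\cdots w_{T-1}$, let $\mathcal B^w=\mathcal B^{w_0}\circ\cdots\circ\mathcal B^{w_{T-1}}$. By Dynamic Programming, the value function of Problem (1) is
$$V^T=\min_{w\in\mathbb V^T}\mathcal B^w(\psi).\tag{2}$$
Each term is a convex quadratic given by Riccati equations. No grid is needed, but there are $M^T$ terms.

This growth is the main obstacle for the max-plus method of McEneaney [14]. It motivates the randomized algorithm of Qu [16] and its discrete-time version, Tropical Dynamic Programming, due to Akian, Chancelier and Tran [1]. Both keep only the terms that are best at random trial points. Convergence is proved in [1], with no bound on the number of terms that must be kept. Gaubert, McEneaney and Qu [7] observed that pruning works much better in practice than approximation theory suggests. Approximate pruning is studied in [13, 19]. For exact pruning without a continuous control, Wu and He [18] obtained polynomial bounds for special families, such as pairs of binary $2\times2$ matrices. We know of no subexponential bound for the exact value function on a set of problems of full measure.

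Ergodic optimization studies related questions for infinite sequences. Periodic optimizers are generic [5] and prevalent [9] in infinite-dimensional spaces of costs, but this says nothing about a prescribed finite-dimensional family such as (1). The results of [4] on $2\times2$ matrices and of [6] on circle maps rely on one-dimensional geometry.

Our aim is to determine how many terms of (2) matter for a typical problem. Theorem 14 states that, for almost all data and every $\delta>0$, at most
$$T\exp\big((\log T)^\delta\big)$$
words attain the minimum in (2) somewhere on a given ball, once $T$ is large.

The paper is organized as follows. Section 2 introduces a calculus of switching sequences. Section 3 computes the cost of exchanging the ends of two sequences, a device that goes back to Aubry's crossing argument [2] and also appears in [4]. The proof then has two parts.

- In Section 4, we show that infinite optimal sequences almost always have zero entropy. Positive entropy would force superexponentially accurate ties, in the spirit of Hochman [10]. We show that such ties can be differentiated indefinitely with respect to the data, which Section 3 forbids.
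- In Section 5, we improve zero entropy to a nearly linear count, by showing that a branching of optimal sequences is determined by a few short factors.

Section 6 shows that the null set cannot be removed and that the exponent $1$ is optimal.

## 2 Notations and definitions

We use the following conventions.

- $|w|$ is the length of a word, and $w[s,t)=w_s\cdots w_{t-1}$ is a *factor* of $w$.
- $C$ and $c$ denote positive constants that may change from line to line. They never depend on words or on $T$.
- A *right context* is a pair $Q=(\eta,H)$ with $\eta\in\mathbb R^n$ and $H\succeq0$. We identify it with the function $y\mapsto y^\top Hy+2\eta^\top y$.
- A *left context* is a pair $U=(z,\Sigma)$ with $z\in\mathbb R^n$ and $\Sigma\succeq0$. It acts on convex quadratics by $\langle U,\phi\rangle=\min_\zeta\ \zeta^\top\Sigma\zeta+\phi(z+\Sigma\zeta)$. An initial state $x$ is the left context $(x,0)$.

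Since $\det(I+\Sigma H)\ge1$, we may set $W=(I+\Sigma H)^{-1}$, and then
$$\langle U,Q\rangle=z^\top HWz+2\eta^\top Wz-\eta^\top W\Sigma\eta.\tag{3}$$
The optimal state and costate are
$$\mathbf x(U,Q)=W(z-\Sigma\eta),\qquad \mathbf p(U,Q)=W^\top(Hz+\eta).$$
They are the half-gradients of (3) in $\eta$ and in $z$, and $\mathbf x=z-\Sigma\mathbf p$.

**Assumption 1.** Every $A_v$ is invertible. For every word $w$ of length $n$, the system $x_{t+1}=A_{w_t}x_t+B_{w_t}u_t$ is controllable in $n$ steps.

These are finitely many polynomial nonvanishing conditions. They hold when all modes equal one controllable pair with $A$ invertible, so they hold almost everywhere.

Until the end of Section 5, we fix $(A_v,B_v,C_v,D_v,e_v)_v$ satisfying Assumption 1, **replace every $A_v$ by $\lambda A_v$**, and vary only
$$\theta=(\lambda,\xi),\qquad \xi=(b_v,d_v)_v\in\mathbb R^{2nM}.$$

The next two lemmas are proved in the appendices. The first is classical, see for instance [17].

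**Lemma 1 (Composition).** *Each nonempty word $w$ has unique* coefficients *$F_w$, $U_w=(z_w,\Sigma_w)$, $Q_w=(\eta_w,H_w)$, $h_w$ such that, for all convex quadratics $\phi$,*
$$\mathcal B^w(\phi)(x)=h_w+Q_w(x)+\langle(F_wx+z_w,\Sigma_w),\phi\rangle.$$
*For a letter $v$ they are $\lambda A_v$, $(b_v,B_vD_v^{-1}B_v^\top)$, $(d_v,C_v)$, $e_v$. Define*
$$\begin{aligned}U\cdot w&=\big(z_w+F_w\mathbf x(U,Q_w),\ \Sigma_w+F_w(I+\Sigma H_w)^{-1}\Sigma F_w^\top\big),\\ w\cdot Q&=\big(\eta_w+F_w^\top\mathbf p(U_w,Q),\ H_w+F_w^\top H(I+\Sigma_wH)^{-1}F_w\big).\end{aligned}\tag{4}$$
*Then $U_{\alpha\beta}=U_\alpha\cdot\beta$, $Q_{\alpha\beta}=\alpha\cdot Q_\beta$, and*
$$F_{\alpha\beta}=F_\beta(I+\Sigma_\alpha H_\beta)^{-1}F_\alpha,\qquad h_{\alpha\beta}=h_\alpha+h_\beta+\langle U_\alpha,Q_\beta\rangle.\tag{5}$$
*The cost $J(U,w,Q):=\langle U,\mathcal B^w(Q)\rangle$ satisfies*
$$J(U,w,Q)=h_w+\langle U,Q_w\rangle+\langle U\cdot w,Q\rangle,\tag{6}$$
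$$J(U,\alpha\gamma\beta,Q)=J(U,\alpha,0)+J(U\cdot\alpha,\gamma,\beta\cdot Q)+J(0,\beta,Q).\tag{7}$$

The empty word acts trivially. Note that $F_w,\Sigma_w,H_w$ do not depend on $\xi$, while $z_w,\eta_w$ are linear in $\xi$.

**Lemma 2 (Uniform estimates).** *There are $\rho\in(0,1)$ and a connected complex neighborhood $\mathcal O$ of $[0,2]$ such that, for $\lambda\in\mathcal O$ and bounded $\xi$, the coefficients are holomorphic and*
$$\|F_w\|\le C\rho^{|w|},\qquad |U_w|+|Q_w|+\|(I+\Sigma_\alpha H_\beta)^{-1}\|\le C.$$
*For $\lambda\in[1,2]$, we also have $\|F_w\|\ge C^{-|w|}$.*

By (4), for $\lambda\in[0,2]$ and bounded contexts,
$$U\cdot w=U_w+O(\rho^{|w|}),\qquad w\cdot Q=Q_w+O(\rho^{|w|}).\tag{8}$$
The same holds on $\mathcal O$ for contexts of the form $U_\alpha$, $Q_\beta$. Hence every $\omega\in\mathbb V^{\mathbb Z}$ has contexts
$$U_t(\omega)=\lim_{\ell\to\infty}U_{\omega[t-\ell,t)},\qquad Q_t(\omega)=\lim_{\ell\to\infty}Q_{\omega[t,t+\ell)}.$$
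They are holomorphic in $\theta$ and satisfy the bounds of Lemma 2.

**Definition 3 (Optimal words, ground states).** A word $w\in\mathbb V^T$ is *$\varepsilon$-optimal for $(x,Q)$* if it minimizes $J((x,0),\cdot,Q)$ over $\mathbb V^T$ up to $\varepsilon$. It is *optimal* if this holds with $\varepsilon=0$.

A sequence $\omega\in\mathbb V^{\mathbb Z}$ is a *ground state* if, for all $s<t$, the factor $\omega[s,t)$ minimizes $J(U_s(\omega),\cdot,Q_t(\omega))$ over $\mathbb V^{t-s}$.

The set $X_\theta$ of ground states is closed and shift-invariant. Its number of factors of length $j$ is submultiplicative in $j$. That number is therefore $e^{hj+o(j)}$ and at least $e^{hj}$, for some $h\ge0$ called the *entropy* of $X_\theta$.

**Lemma 4.** *Fix $\lambda\in[1,2]$, $\xi_0$, $R$ and $\ell$. There are an integer $k_0\ge\ell$ and a bounded neighborhood $O$ of $\xi_0$ with the following property. Let $\xi\in O$, and let $w\in\mathbb V^T$ be $(1/k_0)$-optimal for some $(x,Q)$ with $|x|,|Q|\le R$. Then $w[t-\ell,t+\ell)$ is a factor of $X_{(\lambda,\xi_0)}$ whenever $k_0\le t\le T-k_0$.*

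**Proof.** Otherwise take counterexamples with $k_0\to\infty$ and $\xi\to\xi_0$. Shift $t$ to $0$ and extract a letterwise limit $\omega$. By (8), the contexts at each fixed position converge to those of $\omega$. By (7), the optimality inequalities pass to the limit. So $\omega$ is a ground state, a contradiction. ∎

## 3 Exchanging the ends of two switching sequences

For a word $\gamma$, define the *exchange cost*
$$E_\gamma(U,U';Q,Q')=J(U,\gamma,Q)+J(U',\gamma,Q')-J(U,\gamma,Q')-J(U',\gamma,Q).$$
It has a sign along optimal words, and its leading term is a product.

**Lemma 5.** *Let $\lambda\in[1,2]$.*

*(a) Suppose $\alpha\gamma\beta$ and $\alpha'\gamma\beta'$, with $|\alpha|=|\alpha'|$ and $|\beta|=|\beta'|$, are $\varepsilon$-optimal for $(x,Q)$ and $(x',Q)$ respectively. Then*
$$E_\gamma\big((x,0)\cdot\alpha,\ (x',0)\cdot\alpha';\ \beta\cdot Q,\ \beta'\cdot Q\big)\le2\varepsilon.$$

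*(b) For bounded contexts and bounded $\xi$,*
$$E_\gamma=2\big(\mathbf p(U_\gamma,Q)-\mathbf p(U_\gamma,Q')\big)^\top F_\gamma\big(\mathbf x(U,Q_\gamma)-\mathbf x(U',Q_\gamma)\big)+O(\|F_\gamma\|^2).$$

**Proof.** For (a), compare $\alpha\gamma\beta$ with $\alpha\gamma\beta'$ at $x$, and $\alpha'\gamma\beta'$ with $\alpha'\gamma\beta$ at $x'$. Add the two inequalities and use (7).

For (b), Equations (3) and (4) give
$$\langle U\cdot\gamma,Q\rangle=\langle U_\gamma,Q\rangle+2\mathbf p(U_\gamma,Q)^\top F_\gamma\mathbf x(U,Q_\gamma)+O(\|F_\gamma\|^2).$$
Insert this in (6). The terms that do not depend on both contexts cancel in $E_\gamma$. ∎

We next show that $\xi$ moves the two outer factors in (b) independently. A *frame* is a quadruple $(\omega^1,\dots,\omega^4)$ of elements of $\mathbb V^{\mathbb Z}$ such that

- $\omega^1,\omega^2$ agree at all times $t\ge0$ and differ at time $-1$;
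- $\omega^3,\omega^4$ agree at all times $t<0$ and differ at time $0$.

Write $\mathbf x(\omega)=\mathbf x(U_0(\omega),Q_0(\omega))$, and likewise for $\mathbf p(\omega)$. A frame defines a linear map $\Lambda(\lambda)$ and a holomorphic function $g$ on $\mathcal O$ by
$$\Lambda(\lambda)\xi=\big(\mathbf x(\omega^1)-\mathbf x(\omega^2),\ \mathbf p(\omega^3)-\mathbf p(\omega^4)\big),\qquad g=\det(\Lambda\Lambda^\top).$$
For $\lambda\in[1,2]$, the map $\Lambda=(\Lambda_1,\Lambda_2)$ is bounded, so the least eigenvalue of $\Lambda\Lambda^\top$ is at least $c\,g(\lambda)$. Taking a preimage of a pair of leading singular vectors of any matrix $F$ gives
$$\sup_{|\xi|\le1}\big|(\Lambda_2\xi)^\top F\Lambda_1\xi\big|\ge c\,g(\lambda)\|F\|.\tag{9}$$

**Lemma 6 (Transversality).**

*(a) There is $a>0$ such that $\operatorname{Leb}\{\lambda\in[1,2]:g(\lambda)\le\varepsilon\}\le C\varepsilon^a$ for every frame and every $\varepsilon>0$.*

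*(b) For almost every $\lambda\in[1,2]$, we have $g(\lambda)>0$ for every frame whose four sequences have subexponentially many factors.*

**Proof.** • We first show that $g(0)>0$. At $\lambda=0$ we have $U_0(\omega)=U_{\omega_{-1}}$ and $Q_0(\omega)=Q_{\omega_0}$. Choose $i\in\{\omega^1_{-1},\omega^2_{-1}\}$ different from $\omega^3_{-1}$, and $j\in\{\omega^3_0,\omega^4_0\}$ different from $\omega^1_0$. Set all components of $\xi$ to zero except $b_i$ and $d_j$. Then $\Lambda(0)\xi=(\pm W_1b_i,\pm W_2^\top d_j)$ with $W_1,W_2$ invertible, so $\Lambda(0)$ is onto.

• Frames form a compact set. The functions $g$ therefore form a compact family of holomorphic functions on $\mathcal O$, none identically zero. By Hurwitz's theorem and compactness, on $[1,2]$ each of them is a monic polynomial of bounded degree times a function of modulus at least $c$. This gives (a).

• Fix $\tau>0$ with $8\tau<a\log(1/\rho)$. For each $\ell$, consider the frames whose sequences each have at most $e^{\tau\ell}$ factors of length $\ell$. Their restrictions to $[-k,k)$ take at most $C_\ell e^{8\tau k}$ values. Each restriction determines $g$ up to $C\rho^k$. By (a), the zeros in $[1,2]$ of all these functions lie in a set of measure $O(e^{8\tau k}\rho^{ak})$, which tends to $0$. The union over $\ell$ gives (b). ∎

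## 4 Almost sure zero entropy of the ground states

In this section $\theta\in(1,2)\times\mathbb R^{2nM}$. A *rectangle of size $m$* consists of a sequence $\omega$, a factor $\omega[t,t+3m)=\alpha\gamma\beta$ cut into three words of length $m$, and two further words $\alpha'\ne\alpha$ and $\beta'\ne\beta$ of length $m$. With $U=U_t(\omega)$ and $Q=Q_{t+3m}(\omega)$, its *exchange function* is
$$E(\theta)=E_\gamma(U\cdot\alpha,U\cdot\alpha';\beta\cdot Q,\beta'\cdot Q).$$
It is a quadratic form in $\xi$ whose coefficients are uniformly bounded holomorphic functions of $\lambda$.

**Lemma 7 (Exchange functions are not flat).** *For every $\theta$ there are $N$ and $C$ such that the exchange function of every rectangle of size $m\ge C$ has a derivative of order at most $N$ whose modulus at $\theta$ is at least $e^{-Cm}$.*

**Proof.** Extend $\gamma$ to a word $\hat\gamma$ by adding the longest common suffix of $\alpha,\alpha'$ and the longest common prefix of $\beta,\beta'$. By (7), $E$ is also an exchange cost with center $\hat\gamma$. The alternatives at the two ends of $\hat\gamma$ define a frame. By Lemma 5(b), (8) and (9),
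$$\sup_{|\xi'|\le1}|E(\lambda',\xi')|\ge\big(c\,g(\lambda')-C\rho^m\big)\|F_{\hat\gamma}(\lambda')\|\qquad(\lambda'\in[1,2]).$$

Fix $\sigma\in(\rho,1)$. By Lemma 6(a), for large $m$ there is $\lambda'$ with $|\lambda'-\lambda|\le C\sigma^{am}$ and $g(\lambda')>\sigma^m$. By Lemma 2, some coefficient of the quadratic form $E$ is then at least $e^{-C_1m}$ in modulus at $\lambda'$.

Expand this coefficient at $\lambda$ to an order $N'$ with $\sigma^{aN'}<e^{-C_1}$. The remainder at $\lambda'$ is $o(e^{-C_1m})$, so some Taylor coefficient is at least $ce^{-C_1m}$ in modulus. Take $N=N'+2$. ∎

An *$(N,k)$-chain* at $\theta$ consists of $k$ rectangles of a common size $m\ge k$, placed on consecutive blocks $[3jm,3(j+1)m)$ of one sequence, such that all derivatives of order $0,\dots,N$ of their exchange functions $E_0,\dots,E_{k-1}$ have modulus at most $e^{-km}$ at $\theta$. Any $k'$ consecutive rectangles of such a chain form an $(N,k')$-chain.

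**Lemma 8.** *If $X_\theta$ has entropy $h>0$, then $(0,k)$-chains exist for every $k$.*

**Proof.** Fix an integer $L$ with $\rho^L<e^{-k}$. Consider the factors of $X_\theta$ of length $\ell=(3k+2L)m$, viewed as $k$ blocks $\alpha\gamma\beta$ between two margins of length $Lm$.

Fix one block, and group the factors according to their letters outside its $\alpha$ and $\beta$. There are at most $e^{h(\ell-2m)+o(m)}$ groups. Each group is a bipartite graph with edges $(\alpha,\beta)$ and at most $e^{hm+o(m)}$ vertices.

A graph on $p$ vertices without a $4$-cycle has $O(p^{3/2})$ edges. Hence at most $e^{h\ell-hm/2+o(m)}$ factors lie on no $4$-cycle of their group. There are at least $e^{h\ell}$ factors in all. For large $m$, some factor therefore lies on a $4$-cycle for each of the $k$ blocks. Extend it to $\omega\in X_\theta$.

In each block, the four words $\alpha\gamma\beta$, $\alpha'\gamma\beta$, $\alpha\gamma\beta'$, $\alpha'\gamma\beta'$ are minimizers for contexts within $C\rho^{Lm}$ of those of $\omega$. By (6), $J$ is uniformly Lipschitz in bounded contexts. The four costs in the contexts of $\omega$ thus agree up to $C\rho^{Lm}$. By (7), $|E_j(\theta)|\le e^{-km}$ for large $m$. ∎

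We now define the parameters at which ties can be differentiated. Let $P$ be an integer polynomial in finitely many variables, each standing for an entry of the coefficients of a word or for a partial derivative of such an entry. Let $\mathcal F_{P,m}$ be the set of functions of $\theta$ obtained by substituting words of length $m$. We call $\theta$ *regular* if for every $P$ there is $C$ such that
$$|\partial f(\theta)|\le e^{Cm}|f(\theta)|\tag{10}$$
for all large $m$, all $f\in\mathcal F_{P,m}$ and all first-order partial derivatives $\partial$.

**Lemma 9.** *Almost every $\theta$ is regular.*

**Proof.** By Lemma 1, the coefficients are rational in $\theta$, and adding a letter multiplies their degree by at most a constant. So $\mathcal F_{P,m}$ consists of $e^{O(m)}$ rational functions of degree $e^{O(m)}$.

On a line in the direction of $\partial$, such a function either vanishes identically or has $d=e^{O(m)}$ complex zeros and poles. In the second case, $|\partial f/f|$ is at most $d$ divided by the distance to these points. Hence (10) fails on a subset of the line of length at most $2d^2e^{-Cm}$.

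For large $C$, Fubini's theorem and the Borel–Cantelli lemma apply on bounded sets. There are countably many $P$. ∎

**Lemma 10 (Differentiation of ties).** *Let $\theta$ be regular. If $(N,k)$-chains exist for every $k$, then so do $(N+1,k)$-chains.*

**Proof.** • *Linearization.* Write $[f]$ for the vector of derivatives of $f$ of order at most $N$ at $\theta$. In a chain, let $U_j,Q_j$ be the contexts at time $3jm$. The maps
$$[U_j]\mapsto[U_{j+1}],\qquad[Q_{j+1}]\mapsto[Q_j],\qquad([U_j],[Q_{j+1}])\mapsto[E_j]\tag{11}$$
are given by fixed rational expressions over $\mathbb Q$. Their other arguments are the derivatives of order at most $N$ of the coefficients of the five words of the $j$-th rectangle. Their denominators are products of determinants $\det(I+\Sigma H)\ge1$.

Let $\Gamma_j$, $\Gamma'_j$ and $(G_j,K_j)$ be the differentials of the three maps. By (4), Lemma 2 and Cauchy's estimates,
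$$\|\Gamma_j\|,\|\Gamma'_j\|\le C\rho^m,\qquad\|G_j\|,\|K_j\|,|[\partial E_j]|\le C.\tag{12}$$
Let $\Omega_l$ be the matrix obtained by stacking the blocks $K_j\Gamma'_{j+1}\cdots\Gamma'_{l-1}$ for $0\le j<l$.

• *Chains of least rank.* Say that an integer $r$ is *forced* if there is $k_0$ such that every $(N,k_0)$-chain has, for some $l\le k_0$, an $r\times r$ minor of $\Omega_l$ of modulus greater than $e^{-k_0m}$. The integer $0$ is forced, the empty minor being $1$. Integers larger than the number of columns are not.

Choose $r$ forced, with constant $k_0$, such that $r+1$ is not. For each $k$, choose an $(N,k)$-chain, of size $m_k$, in which all minors of order $r+1$ of $\Omega_1,\dots,\Omega_k$ have modulus at most $e^{-km_k}$.

• *Passage to a field.* Fix a nonprincipal ultrafilter $\mathcal U$ on the indices $k$. On real sequences $s_k=O(e^{Cm_k})$, with $C$ arbitrary, put
$$|s|_*=\lim_{\mathcal U}|s_k|^{1/m_k}.$$
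The quotient by $\{|s|_*=0\}$ is a field $\mathbb K$ of characteristic zero, and $|\cdot|_*$ is an ultrametric absolute value on it. This is Robinson's construction [12]. For vectors and matrices we take the maximum over entries.

The chosen chains define vectors and matrices over $\mathbb K$ for every $j\ge0$. The relations (11) still hold. Moreover $[E_j]=0$ and $\operatorname{rank}\Omega_l\le r$.

For each $i$, apply the forcing property to the rectangles $i,\dots,i+k_0-1$. There are finitely many choices of minor, so one choice works along $\mathcal U$. Thus, for some $l>i$, the matrix $\Omega_l$ has a minor of order $r$ and absolute value at least $e^{-k_0}$, whose rows lie in blocks of index at least $i$.

• *A derivation.* Fix a partial derivative $\partial$. The classes of sequences $(f_k(\theta))_k$, with $f_k\in\mathcal F_{P,m_k}$ for some fixed $P$, form a subring of $\mathbb K$. By (10), the map $(f_k(\theta))\mapsto(\partial f_k(\theta))$ is well defined on it, and it is a derivation. In characteristic zero it extends to a derivation $D$ of $\mathbb K$ [11, Ch. VIII, §5].

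On contexts, $D$ need not agree with $\partial$. Put
$$y_j=D[U_j]-[\partial U_j],\qquad y'_j=D[Q_j]-[\partial Q_j].$$
Apply the chain rule to (11), once for $D$ and once for $\partial$, and subtract. The terms coming from coefficients of words cancel. Since $D[E_j]=0$, we obtain
$$y_{j+1}=\Gamma_jy_j,\qquad y'_j=\Gamma'_jy'_{j+1},\qquad[\partial E_j]+G_jy_j+K_jy'_{j+1}=0.\tag{13}$$
By (12), $|y_j|_*\le\rho^j|y_0|_*$. It follows that $S=\sup_j|K_jy'_{j+1}|_*$ is finite.

• *The right contexts do not contribute.* Fix $j<i$, and take $l$ and the minor found above. Its $r$ rows span the row space of $\Omega_l$ and have size at most $1$. A row of block $j$ has size at most $\rho^{i-j}$. By Cramer's rule, it is a combination of those $r$ rows with coefficients of size at most $e^{k_0}\rho^{i-j}$. Applying this relation to $y'_l$ gives
$$|K_jy'_{j+1}|_*\le e^{k_0}\rho^{i-j}S.$$
Letting $i\to\infty$ yields $K_jy'_{j+1}=0$.

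• *Conclusion.* By (13), $|[\partial E_j]|_*\le\rho^j|y_0|_*$. Given $k'$, choose $i$ such that $|[\partial E_j]|_*<e^{-k'}$ for all $j\ge i$ and each of the finitely many $\partial$. For $\mathcal U$-almost every $k$, the rectangles $i,\dots,i+k'-1$ of the $k$-th chain form an $(N+1,k')$-chain. ∎

**Proposition 11.** *For almost every $\theta$, the set $X_\theta$ has zero entropy.*

**Proof.** Let $\theta$ be regular. Positive entropy would give $(N,k)$-chains for all $N$ and $k$, by Lemmas 8 and 10. This contradicts Lemma 7. ∎

## 5 Counting the optimal switching sequences

Fix $R$. Fix also $\lambda\in(1,2)$ satisfying Lemma 6(b) and such that $X_{(\lambda,\xi)}$ has zero entropy for almost every $\xi$. Almost every $\lambda$ qualifies.

Put $\varepsilon_m=e^{-\kappa m}$, with $\kappa\ge1$ so large that $\varepsilon_m\le\rho^m\|F_w\|$ whenever $1\le|w|\le m$. An *$m$-language* at $\xi$ is a set of the form
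$$\{w[s,s+m):\ w\in\mathbb V^T\text{ is }\varepsilon_m\text{-optimal for }(x,Q)\text{ for some }|x|\le R\},$$
where $T$, $s$ and $Q$ are fixed and $|Q|\le R$. Let $\nu_\xi(m)$ be the largest size of an $m$-language.

**Lemma 12 (Few branchings).** *Suppose $X=X_{(\lambda,\xi_0)}$ has zero entropy. There are a neighborhood $O$ of $\xi_0$ and an integer $k_0$ with the following property. For all $k_0\le k\le m$ and $\mathcal G\subset\mathbb V^m$, there is a set $Z(\mathcal G,k)$ of measure at most $Cm^2|\mathcal G|^2\rho^{k/2}$ such that every $m$-language $\mathcal L$ at any $\xi\in O\setminus Z(\mathcal G,k)$ satisfies*
$$|\mathcal L\cap\mathcal G|\le Cm\,\nu_\xi(k)^5.$$

**Proof.** • *The exceptional set.* Consider factors $\alpha\gamma\beta$ and $\alpha'\gamma\beta'$ at the same position in two words of $\mathcal G$, such that

- $\alpha,\alpha',\beta,\beta'$ have length $k$, and $|\gamma|\ge k$;
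- $\alpha,\alpha'$ have different last letters, and $\beta,\beta'$ have different first letters.

There are at most $m^2|\mathcal G|^2$ such configurations. Each defines a quadratic form
$$\Phi(\xi)=\big(\mathbf p(U_\gamma,Q_\beta)-\mathbf p(U_\gamma,Q_{\beta'})\big)^\top\frac{F_\gamma}{\|F_\gamma\|}\big(\mathbf x(U_\alpha,Q_\gamma)-\mathbf x(U_{\alpha'},Q_\gamma)\big).$$

There are $\ell$ and $c_0>0$ such that $\|\Phi\|\ge c_0$ whenever $k\ge\ell$ and the windows of radius $\ell$ around the junctions of $\alpha\gamma$, $\alpha'\gamma$, $\gamma\beta$, $\gamma\beta'$ are factors of $X$. Otherwise a limit as $\ell\to\infty$ would give a frame in $X$ with $g(\lambda)=0$, by (9), contrary to Lemma 6(b). Take $O$ and $k_0$ from Lemma 4 for this $\ell$.

Let $Z(\mathcal G,k)$ be the union of the sets $\{\xi\in O:|\Phi(\xi)|\le C_1\rho^k\}$ over the configurations with $\|\Phi\|\ge c_0$. The constant $C_1$ is specified below. Integrating along a leading eigenvector of $\Phi$ shows that each set has measure $O(\rho^{k/2})$.

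• *Labels.* Let $\xi\in O\setminus Z(\mathcal G,k)$, and consider the tree of prefixes of $\mathcal L\cap\mathcal G$. For each branching node of depth $j\in[k,m-k]$, choose two words of $\mathcal L\cap\mathcal G$ that separate there. Label the node by its first $k$ letters, its last $k$ letters, and the next $k$ letters $\beta$ and $\beta'$ of the two chosen words. At each depth there are at most $\nu_\xi(k)^4$ labels.

• *The label determines the node.* Suppose two distinct nodes of equal depth have the same label. Let $\gamma$ be their longest common suffix, so $|\gamma|\ge k$. Their first $k$ letters agree, so they end with $\alpha\gamma$ and $\alpha'\gamma$, where $\alpha,\alpha'$ have length $k$ and different last letters.

All four words $\alpha\gamma\beta$, $\alpha\gamma\beta'$, $\alpha'\gamma\beta$, $\alpha'\gamma\beta'$ then occur at the same position in $\varepsilon_m$-optimal words with the same $T$ and $Q$. Lemma 4 gives $\|\Phi\|\ge c_0$. Apply Lemma 5 to the first and fourth of these words, and then to the second and third. With (8), this gives
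$$\|F_\gamma\|\big(\pm\Phi(\xi)-C\rho^k\big)\le\varepsilon_m\le\rho^k\|F_\gamma\|.$$
So $|\Phi(\xi)|\le C_1\rho^k$ with $C_1=C+1$, contradicting $\xi\notin Z(\mathcal G,k)$.

• *The count.* Each depth below $k$ has at most $\nu_\xi(k)$ nodes. Thus each depth up to $m-k$ has at most $\nu_\xi(k)^4$ branching nodes. There are then at most $Mm\,\nu_\xi(k)^4$ nodes of depth $m-k$, and each has at most $\nu_\xi(k)$ completions. ∎

**Proposition 13.** *For almost every $\xi$ and every $\delta>0$, $\log\nu_\xi(m)=O(m^\delta)$.*

**Proof.** Fix a rational $\delta>0$, and $\tau\in(0,1)$ with $5\tau^\delta<1$. Let $X_{(\lambda,\xi_0)}$ have zero entropy, and choose $\ell$ such that it has at most $\rho^{-\tau\ell/4}$ factors of length $2\ell$.

Let $\mathcal G_m$ be the union of all $m$-languages at all $\xi$ in a small neighborhood of $\xi_0$. By Lemma 4, for large $m$ its words are concatenations of those factors, apart from boundedly many letters at each end. Hence $|\mathcal G_m|\le C\rho^{-\tau m/8}$.

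The sets $Z(\mathcal G_m,\lceil\tau m\rceil)$ thus have measure $O(m^2\rho^{\tau m/4})$. By the Borel–Cantelli lemma, for almost every $\xi$ near $\xi_0$ and all large $m$,
$$\log\nu_\xi(m)\le5\log\nu_\xi(\lceil\tau m\rceil)+\log(Cm).$$
Induction gives $\log\nu_\xi(m)=O(m^\delta)$. Countably many such neighborhoods cover almost every $\xi$. ∎

To take $k$ polylogarithmic in $T$, we must show that few words occur even when $\xi$ varies. We do this by counting the outcomes of a parallel shortest-path computation, following Gusfield [8] and Mulmuley [15]. We use the fact that $S$ real polynomials of bounded degree in a fixed number $d$ of variables realize $O(S^d)$ sign vectors in $\{-,0,+\}^S$ [3, Ch. 7].

**Theorem 14 (Nearly linear complexity).** *For Lebesgue-almost all data of Problem (1), the following holds. For all $R,\delta>0$ and all large $T$, and for every convex quadratic $\psi$ with coefficients bounded by $R$,*
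$$\#\{w\in\mathbb V^T:\ \mathcal B^w(\psi)(x)=V^T(x)\text{ for some }|x|\le R\}\le T\exp\big((\log T)^\delta\big).$$

**Proof.** • *Reduction.* For fixed $T$ and $R$, the maximum over $\psi$ of the left side is a semialgebraic function of the data. So the set of data where the statement fails is Borel. Scaling the $A_v$ preserves null sets. By Fubini's theorem, it suffices to treat our fixed $\lambda$, an integer $R$, final costs $Q$ with $|Q|\le R$, and almost every $\xi$.

By Proposition 13, we may further restrict $\xi$ to a set
$$\Xi=\{\xi\in O:\ \log\nu_\xi(m)\le Km^{1/8}\text{ for all }m\},$$
where $O$ is given by Lemma 12 and $K$ is fixed. Let $T$ be large and put $k=\lceil(\log T)^4\rceil$. On $\Xi$ we have $\nu_\xi(m)=T^{o(1)}$ uniformly for $m\le k$.

• *Lists of factors.* Write $y=(\xi,x,Q)$, with $\xi\in\Xi$ and $|x|,|Q|\le R$. Start from $m=\lfloor\log_MT\rfloor$ and double $m$ as long as it stays at most $T$. Discarding a small set of $\xi$ at each step, we construct lists $\mathcal G_m(y)\subset\mathbb V^m$ such that

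1. $\mathcal G_m(y)$ contains every factor of length $m$ of every $\varepsilon_{2m}$-optimal word of $\mathbb V^T$ for $(x,Q)$;
2. $|\mathcal G_m(y)|\le T^3$;
3. each doubling multiplies the number of distinct lists by at most $T^{O(\log T)}$.

At the start, take $\mathcal G_m(y)=\mathbb V^m$. By properties 2 and 3, at every stage the union $\mathcal G_m^*$ of all lists has size at most $\exp(O(\log^3T))$.

• *Discarding parameters.* Suppose $2m\le T$. For the remaining $\xi$, every $2m$-language of horizon $T$ lies in the set of concatenations $\mathcal G_m^*\mathcal G_m^*$. If $2m\ge k$, discard $Z(\mathcal G_m^*\mathcal G_m^*,k)$. Its measure is at most
$$\exp\big(O(\log^3T)\big)\rho^{k/2}\le T^{-3}.$$
All these languages now have size at most $T^2$. This follows from Lemma 12 if $2m\ge k$, and from the definition of $\Xi$ otherwise.

• *The next list.* Call $w\in\mathbb V^T$ a *candidate* if all its factors of length $m$ lie in $\mathcal G_m(y)$. With $U_t=(x,0)\cdot w[0,t)$, the cost of $w$ is
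$$J(w)=\sum_{t<T}J(U_t,w_t,0)+\langle U_T,Q\rangle.\tag{14}$$
Define $\tilde J(w)$ by replacing $U_t$ with $U_{w[t-Lm,t)}$ whenever $t>Lm$. Since $T\le M^{m+1}$, Equation (8) gives $|\tilde J-J|\le CT\rho^{Lm}\le\varepsilon_{4m}$ for a fixed integer $L\ge2$.

Let $\mathcal G_{2m}(y)$ consist of the factors of length $2m$ of those candidates that minimize $\tilde J$ among candidates up to $3\varepsilon_{4m}$. Every $\varepsilon_{4m}$-optimal word is such a candidate, which gives property 1. Conversely, every such candidate is $5\varepsilon_{4m}$-optimal, hence $\varepsilon_{2m}$-optimal. There are at most $T$ positions, so property 2 follows.

• *The number of lists.* Fix the value of $\mathcal G_m(y)$. The candidates are the source-to-sink paths of a layered graph, whose vertices at time $t$ are their factors $w[\max(0,t-Lm),t)$. Each layer has at most $T^{3L}$ vertices, and $\tilde J$ is the path length.

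Arc lengths are polynomials of degree at most $2$ in $y$, except on arcs into the sink, where they are rational of bounded degree with positive denominators. A path contains at most one such arc. So comparing two path lengths amounts to testing the sign of a polynomial of bounded degree.

Repeated min-plus squaring finds shortest paths between all pairs of vertices in $O(\log T)$ rounds. One more round finds the vertices lying on a path within $3\varepsilon_{4m}$ of the optimum, and these determine $\mathcal G_{2m}(y)$. Given the earlier outcomes, each round tests $T^{O(1)}$ fixed polynomials, so it has $T^{O(1)}$ outcomes. This proves property 3.

• *Conclusion.* At the last stage $m\le T<2m$. Let $\mathcal G$ be the set of words of length $T$ whose first $m$ letters and last $m$ letters both form words of $\mathcal G_m^*$. It contains all optimal words, and $|\mathcal G|\le|\mathcal G_m^*|^2$. Discard $Z(\mathcal G,k)$.

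The total discarded measure is at most $T^{-2}$. By Lemma 12 and the Borel–Cantelli lemma, for almost every $\xi\in\Xi$ and all large $T$, the number of optimal words is at most
$$CT\,\nu_\xi\big(\lceil(\log T)^4\rceil\big)^5,$$
uniformly in $Q$. Proposition 13, with exponent $\delta/8$, gives the result. ∎

A final cost that is a finite infimum of convex quadratics, as in [1], is handled by applying the theorem to each of them.

**Corollary 15 (Exact pruning is polynomial).** *For almost all data, every convex quadratic $\psi$ and every ball, Dynamic Programming with exact pruning computes $V^T$ on the ball with a number of arithmetic operations and comparisons polynomial in $T$.*

**Proof.** Along a word $\alpha\beta$ started at $x$, the optimal state after $\alpha$ is $\mathbf x((x,0)\cdot\alpha,\beta\cdot\psi)$. Its norm is at most $C(1+\rho^{|\alpha|}|x|)$. Choose $m_0$ with $C\rho^{m_0}\le1/2$, and enlarge the ball to one centered at $0$ with radius at least $2C$.

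If $|\alpha|=m_0$ and $\alpha\beta$ is optimal somewhere on this ball, then so is $\beta$. To pass from horizon $T$ to $T+m_0$, form the $M^{m_0}$ extensions of each optimal word, and keep those that are minimal somewhere on the ball. Each test is a system of $T^{1+o(1)}$ quadratic inequalities in $n$ variables. For fixed $n$, it can be decided in polynomially many operations [3, Ch. 13]. ∎

## 6 Sharpness on two toy examples

Both examples use the following observation. Let $\Psi$ be strictly convex, and suppose $\Psi+V^T$ attains its minimum at $p$ distinct points of a ball. Then any representation of $V^T$ on that ball as a minimum of convex quadratics has at least $p$ terms, because each $\Psi+\phi$ has only one minimizer there.

**Example 16 (The null set is needed).** Take $n=n_u=1$, modes $v=\pm1$, $\psi=0$, and
$$f^v(x,u)=\tfrac23(x-v)+u,\qquad c^v(x,u)=\tfrac13(x^2-8vx+4)+\tfrac32u^2.$$
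With $y=f^v(x,u)$, we have $c^v=y^2-x^2+2(x-y/2-v)^2$. Hence
$$x_0^2+V^T(x_0)=\min\Big(x_T^2+2\sum_{t<T}(x_t-x_{t+1}/2-v_t)^2\Big).$$
This nonnegative function vanishes at the $2^T$ points $\sum_{t<T}2^{-t}v_t$ of $[-2,2]$. All $2^T$ quadratics are needed, although Assumption 1 holds.

**Proposition 17 (The exponent is optimal).** *For all $n,n_u\ge1$ and $M\ge2$, there is a nonempty open set of data with the following property. For some convex quadratic $\psi$, some ball and every odd $T$, at least $(T+1)/2$ convex quadratics are needed to represent $V^T$ on the ball.*

**Proof.** • *The data.* Let $\mathbf e$ be a unit vector. The reference data are $A_v=0$, $B_v=0$, $b_1=\mathbf e$, $b_2=-\mathbf e$, $b_v=3\mathbf e$ for $v\ge3$, and
$$c^1=2|x+b_1|^2+|u|^2,\qquad c^v=|x+b_v|^2+|u|^2\quad(v\ge2).$$
Consider nearby data satisfying Assumption 1. Below, $o(1)$ refers to the distance to the reference data and is uniform in $T$.

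Let $\pi$ be the word $12$. Let $U^*=U^*\cdot\pi$ and $Q^*=\pi\cdot Q^*$ be the contexts of the periodic sequence $\cdots\pi\pi\cdots$. Take $\psi=Q^*$ and $T=2N+1$.

• *The best words between $U^*$ and $Q^*$.* A *defect* of $w\in\mathbb V^T$ is a pair of adjacent letters of the word $2w1$ other than $12$ or $21$. By parity there is at least one. For the reference data, $J(U^*,w,Q^*)$ is a constant plus a charge of at least $4$ per defect. The total charge is $4$ for the words
$$w^j=\pi^j\,2\,\pi^{N-j},\qquad0\le j\le N,$$
and at least $8$ for all others.

For nearby data, each term of the sum (14), started from $U^*$, changes by $o(1)$. The maps $U\mapsto U\cdot v$ have Lipschitz constant $o(1)$. So a term lying $i$ steps after the last defect is within $o(1)2^{-i}$ of its periodic value. Up to a quantity independent of $w$, the cost therefore changes by $o(1)$ times the number of defects. The minimum is still attained among the $w^j$.

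These words all have the same cost. Indeed, $\mathcal B^\pi(Q^*)-Q^*$ is a constant, and by (6) it equals $J(U^*,\pi,0)$. A copy of $\pi$ thus costs the same on either side of the defect.

• *Distinct minimizers.* Controllability gives $\Sigma^*\succ0$. Put $\Psi(x)=(x-z^*)^\top(\Sigma^*)^{-1}(x-z^*)$, so that $\langle U^*,\phi\rangle=\min(\Psi+\phi)$. Then $\Psi+V^T$ is minimal at each of the points
$$x_j=z^*-\Sigma^*p_j,\qquad p_j=\mathbf p\big(U^*,(\pi^j2)\cdot Q^*\big),\qquad 0\le j\le N,$$
which lie in a fixed ball. Differentiating (6) in $z$ gives
$$p_{j+1}=\mathbf p(U^*,Q_\pi)+(I+H_\pi\Sigma^*)^{-1}F_\pi^\top p_j.$$
This is an invertible affine contraction. Its fixed point is $o(1)$, while $p_0=-2\mathbf e+o(1)$. The $N+1$ points $x_j$ are therefore distinct. ∎

## Conclusion

For almost every time-invariant switched linear-quadratic problem, the exact value function on a ball is a minimum of $T^{1+o(1)}$ quadratics, and the exponent is optimal in every dimension. For such problems, only a nearly linear number of the $M^T$ Riccati solutions ever contribute.

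The result is asymptotic in $T$. The proof gives no effective threshold and no control of the constants in terms of the dimension. It uses generic affine terms, so it does not cover purely homogeneous problems. Two questions remain open: whether $T^{1+o(1)}$ can be replaced by $O(T)$, and how many random trial points Tropical Dynamic Programming needs to find the quadratics that matter.

## Appendix A. Composition of Riccati operators

**Proof of Lemma 1.** Fix $w$ and take the final cost to be zero. The total cost is jointly convex, and strictly convex in the vector $\mathbf u$ of controls. It can therefore be written
$$h_w+Q_w(x)+|s|^2,\qquad s=S(\mathbf u-\mathbf u^*(x)),$$
with $S$ invertible and $\mathbf u^*$ affine. The final state is $F_wx+z_w+Gs$ for some matrix $G$. When a final cost is added, one may restrict to $s=G^\top\zeta$. This gives the representation with $\Sigma_w=GG^\top$.

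For $\phi(y)=2r^\top y$, the representation reads
$$\mathcal B^w(\phi)(x)=h_w+Q_w(x)+2r^\top(F_wx+z_w)-r^\top\Sigma_wr,$$
which proves uniqueness. Take $w=\beta$ in this formula, apply $\mathcal B^\alpha$, expand by (3), and identify the coefficients in $(x,r)$. This gives the composition formulas.

The same computation, with $\mathcal B^\alpha$ replaced by $\langle U,\cdot\rangle$, gives (6). Finally, (3) gives $\mathcal B^\beta(Q)=\beta\cdot Q+J(0,\beta,Q)$, and (7) follows. ∎

## Appendix B. Uniform estimates

**Proof of Lemma 2.** • *Real $\lambda\in[0,2]$.* Consider the problem without affine or constant terms and with zero final cost. Its value is $x^\top H_wx$ and its final state is $F_wx$.

If controls $u_t$ steer $x$ to $0$ in $n$ steps for $\lambda=1$, then the controls $\lambda^{t+1}u_t$ do so for $\lambda$. By Assumption 1, the matrices $H_w$ are therefore uniformly bounded.

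Along an optimal trajectory, the remaining cost $r_t$ satisfies
$$r_t\le C|x_t|^2,\qquad r_t-r_{t+1}\ge c(|x_t|^2+|u_t|^2).$$
So $r_t$ decays geometrically. Since $|x_{t+1}|^2\le Cr_t$, so does $\|F_w\|$. The inequality $\Sigma_{vw}\preceq\Sigma_w+F_w\Sigma_vF_w^\top$ then bounds $\Sigma_w$.

For $\lambda\in[1,2]$, Equation (5) gives $\|F_{vw}^{-1}\|\le C\|F_w^{-1}\|$, which proves the lower bound.

• *Complex $\lambda$.* Let $\mathcal K$ be a compact set of positive semidefinite matrices containing all the above $\Sigma_w$ and $H_w$. Choose $\delta$ and $C_0$ such that $\|(I+\Sigma H)^{-1}\|\le C_0$ for complex matrices $\Sigma,H$ within $\delta$ of $\mathcal K$.

Given a small $\varepsilon$, choose $m_0$ such that $\|F_w\|<\varepsilon/2$ on $[0,2]$ for $|w|\ge m_0$. Then choose $\mathcal O$ so that, for the finitely many words with $|w|<2m_0$,

- the coefficients are holomorphic and bounded;
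- $\Sigma_w$ and $H_w$ lie within $\delta/2$ of $\mathcal K$;
- $\|F_w\|\le\varepsilon$ when $|w|\ge m_0$.

We treat longer words by induction. Writing $w=\alpha\beta$ with $|\beta|=m_0$, Lemma 1 gives
$$\|F_w\|\le C_0\varepsilon\|F_\alpha\|,\qquad\|\Sigma_w-\Sigma_\beta\|\le C_0\varepsilon^2\|\Sigma_\alpha\|,\qquad|z_w|\le C|\xi|+C_0\varepsilon|z_\alpha|.$$
Splitting instead with $|\alpha|=m_0$ gives the analogous bounds for $H_w$ and $\eta_w$. For small $\varepsilon$, all $\Sigma_w$ and $H_w$ stay within $\delta$ of $\mathcal K$, the vectors $z_w$ and $\eta_w$ stay bounded, and $F_w$ decays geometrically. ∎
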